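# Replayed Gradient Averaging: Reproducing Synchronous SGD under Latency in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed Gradient Averaging hides network latency by changing the iterates of distributed SGD. We ask how long it takes to obtain the iterates of synchronous SGD itself, on the same minibatches. We assume independent, convex, $L$-smooth minibatch losses that a client can evaluate repeatedly, and sufficient bandwidth. Let $T$ be the number of steps, $\eta$ the stepsize, $D$ the latency measured in gradient evaluations, and $\delta$ the Hessian dissimilarity of the clients' expected losses.

If $\eta L$ and $\eta\delta T$ are below absolute constants, then $O(\log(T/\varepsilon))$ communication rounds reproduce all $T$ iterates to relative root-mean-square error $\varepsilon$, in any dimension and for any number of clients. For general $\delta$, and for stepsizes up to a constant fraction of the standard stability bound of synchronous SGD, the optimal running time is

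$$T+D+\min\Big\{D\sqrt T,\ \sqrt{\eta LTD}+D\sqrt{\eta\delta T}\Big\},$$

up to the following factors. Our algorithm attains it within $T^{o(1)}\log(2/\varepsilon)$. In high dimension, no randomized first-order algorithm beats it by more than $O(\log(NT))$, where $N\ge2$ is the number of clients, even for $\varepsilon=1/10$.

## 1 Introduction

Synchronous SGD averages the clients' gradients after every step. If a message takes as long as $D$ gradient evaluations, $T$ steps take time $T(1+D)$. Faster processors and wider links do not remove this cost.

Zhu, Lin, Lu, Lin and Han [23] proposed Delayed Gradient Averaging (DGA) to avoid it. A client keeps stepping with its own gradients, and exchanges them for the averaged ones when those arrive. Their experiments show almost no loss of accuracy. Their theorem, which covers non-convex losses, bounds a gradient norm with a penalty that grows with $D$. It does not say that the resulting model is the one an instantaneous network would have produced.

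That stronger property is the most direct meaning of tolerating latency without losing accuracy. A method that has it preserves every Lipschitz statistic of the trained model, including those that convergence bounds do not describe. Standard parallel-in-time iteration achieves it with a number of rounds proportional to $\eta LT$.

We show that logarithmically many rounds suffice when the losses are convex and the clients are similar. Our method, **R**eplayed **G**radient **A**veraging (RGA), applies a DGA-type correction to the entire trajectory and then repeats it on the same minibatches. Reusing data normally destroys independence. Here it does not, because in every repetition the iterate at step $t$ depends only on minibatches from earlier steps.

All our results assume independent, convex, $L$-smooth minibatch losses.

- **Logarithmically many rounds.** If $\eta L\le1/100$ and $\eta\delta T\le1/16$, then $O(\log(T/\varepsilon))$ rounds reproduce synchronous SGD (Theorem 2.2). The condition on $\delta$ always holds for identically distributed clients.
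- **Skewed but overlapping data.** If one client's data distribution is within constant factors of the pooled distribution, and $\eta L$ is below a corresponding constant, the same round bound holds with no condition on $\delta$ (Theorem 2.3).
- **A general upper bound.** We attain the running time in the abstract, up to $T^{o(1)}\log(2/\varepsilon)$, under a stepsize condition that allows $\eta$ to grow linearly with $N$ (Theorem 2.4).
- **A nearly matching lower bound.** It holds in high dimension for all randomized first-order algorithms, at constant accuracy, and for the last iterate alone (Theorem 3.1).

## 2 Replayed Gradient Averaging

### 2.1 Problem Setting, Preliminaries and Related Work

There are $N\ge2$ clients, with expected losses $f_i(w)=\mathbb E F_i(w,\zeta)$ on $\mathbb R^d$ and average $f=\frac1N\sum_if_i$. For each step $t$, client $i$ can draw minibatches $\zeta_{i,t,1},\zeta_{i,t,2},\dots$ from its own distribution. All draws are independent. Put $F_{i,t}=F_i(\cdot,\zeta_{i,t,1})$ and $\bar F_t=\frac1N\sum_iF_{i,t}$. From a fixed $w_0$, synchronous SGD takes $T\ge2$ steps:

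$$w_{t+1}=w_t-\eta\nabla\bar F_t(w_t),\qquad 0\le t<T.\tag{1}$$

Our algorithms use the spare minibatches $\zeta_{i,t,2},\dots$ only when $\eta L>1/100$.

Let $|\cdot|$ be the Euclidean norm and $R^2=\max_t\mathbb E|w_t-w_0|^2$. An **$\varepsilon$-replay** is a sequence $\hat w$ with

$$\max_{t\le T}\mathbb E|\hat w_t-w_t|^2\le\varepsilon^2R^2.$$

The two sequences are compared on the same minibatches. We write $B_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$.

**Cost of computation and communication.** We follow the cost model of [23]. In one tick, each client evaluates the value and gradient of one of its own minibatch losses at one point. A message of any size takes $D\ge1$ ticks, with $D$ an integer. Other arithmetic is free. Clients share a random seed and may revisit minibatches.

**Local and overlapped methods.** DGA and later overlapped methods such as [16] are analysed through optimization error. So are SCAFFOLD [11], DANE [18], statistical preconditioning [9] and gradient sliding [12], which exploit similarity between clients. Distributed SVRG and minibatch-prox reach a minimizer or the statistical rate in few rounds when clients hold enough data [14, 19]. These results do not control the distance to the trajectory (1).

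**Parallel-in-time methods.** Parareal [15] corrects a cheap sequential solver with accurate evaluations made in parallel, and RGA has this form. Picard methods for Langevin dynamics [2, 22] divide time into slices of length about $1/L$. For (1), that gives a number of rounds proportional to $\eta LT$. Multigrid-in-time has been applied to gradient descent [3]. Parallel Newton methods use Jacobians, and their global guarantee has a prefactor that can be exponential in $T$ [7].

### 2.2 A walk through the algorithm

RGA maintains an anchor sequence $y_0,\dots,y_T$, which is its current estimate of (1).

> **Algorithm 1: Replayed Gradient Averaging**
>
> Set $y_t=w_0$ for all $t$. Repeat the following pass $r$ times.
>
> 1. Each client $i$ computes $\nabla F_{i,t}(y_t)$ for all $t<T$. One communication round gives every client the averages $\nabla\bar F_t(y_t)$.
> 2. Each client sets $z^i_0=w_0$ and runs, without communication,
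> $$z^i_{t+1}=z^i_t-\eta\big(\nabla F_{i,t}(z^i_t)-\nabla F_{i,t}(y_t)+\nabla\bar F_t(y_t)\big).\tag{2}$$
> 3. A second round sets $y_t\leftarrow\frac1N\sum_iz^i_t$ for all $t$.

A pass takes $2T+2D$ ticks, and a client sends one vector per gradient evaluation. If $y=w$, induction gives $z^i=w$, so the synchronous trajectory is a fixed point.

To see why it attracts, suppose all $f_i$ are equal. Given the earlier minibatches, the last two terms of (2) cancel in expectation. The anchor's error therefore enters only as noise. Its variance is of order $\eta^2L\,B_f(y_t,w_t)$, whereas convexity removes at least $2\eta B_f(z^i_t,w_t)$ from the squared error at each step. Summing over $t$ gives a contraction of order $\eta L$, whatever the length of the run.

### 2.3 Theoretical Analysis

**Assumption 1 (convex smooth minibatches).** *Every $F_i(\cdot,\zeta)$ is convex and $L$-smooth. At $w_0$, its value is integrable and its gradient is square integrable.*

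**Assumption 2 (Hessian dissimilarity).** *Every $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.*

Assumption 2 concerns expected losses only. Individual minibatches may have very different Hessians, and the clients' minimizers may be far apart.

**Lemma 2.1 (Causality).** *In every pass, $y_t$ and $z^i_t$ are functions of the minibatches from steps before $t$.*

This follows by induction on the pass and on $t$. It lets us treat minibatch $t$ as fresh each time it is used. The remaining proofs are in Appendix A.

**Theorem 2.2.** *Under Assumptions 1 and 2, let $\eta L\le1/6$ and $\eta\delta T\le1/16$. After $r$ passes of Algorithm 1,*

$$\max_t\mathbb E|y_t-w_t|^2\le(1+\eta LT)\,(16\eta L+3\eta\delta T)^r\,R^2.$$

**Corollary 2.2.1.** *Keep the hypotheses of Theorem 2.2. If $\eta L\le1/100$, then $\lceil\log_2(T/\varepsilon^2)\rceil$ passes give an $\varepsilon$-replay. If $\delta=0$ and $\eta L\le T^{-c}/16$ with $c>0$, then $\lceil(1+2c')/c\rceil$ passes give a $T^{-c'}$-replay for any $c'>0$.*

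Thus identically distributed clients using a stepsize of order $1/\sqrt T$ need only a constant number of rounds for polynomial accuracy.

Label skew can make $\delta$ comparable to $L$. Few rounds still suffice if the distributions overlap.

**Theorem 2.3.** *Under Assumption 1, suppose $aB_f\le B_{f_1}\le AB_f$ everywhere, where $0<a\le1\le A$. Put $\kappa=A/a$ and let $\eta L\le a/(18\kappa)$. Modify Algorithm 1 so that only client 1 runs (2), with its local gradient difference multiplied by $1/a$, and set $y\leftarrow z^1$. After $r\ge1$ passes,*

$$\max_t\mathbb E|y_t-w_t|^2\le T\Big(1-\frac1{2\kappa}\Big)^rR^2.$$

The hypothesis holds if the clients share a convex per-example loss and client 1's example distribution has density in $[a,A]$ with respect to the pooled distribution. Indeed, both divergences are then integrals of the same nonnegative function.

We next allow arbitrary $\delta$ and larger stepsizes.

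**Assumption 3 (stable stepsize).** *Every $f_i$ is $H$-smooth, $\eta H\le1/100$, and $\eta L\le N/100$.*

Up to a constant, this is the standard condition $\eta(H+L/N)\le1$ for minibatch SGD [8]. It permits stepsizes at which a client running alone would diverge. Define

$$\Psi=T+D+\min\Big\{D\sqrt T,\ \sqrt{\eta LTD}+D\sqrt{\eta\delta T}\Big\}.$$

**Theorem 2.4.** *Under Assumptions 1–3, for every integer $k\ge1$ and $\varepsilon\in(0,1)$, a randomized algorithm computes an $\varepsilon$-replay in at most*

$$\Psi\cdot T^{1/(2k)}(C\log T)^{2k+2}\log(2/\varepsilon)$$

*ticks, where $C$ is an absolute constant. For large $T$, a suitable $k$ gives $\Psi\,e^{O(\sqrt{\log T\log\log T})}\log(2/\varepsilon)$.*

The algorithm uses momentum and subsampling to reduce the run to short runs of the same form. Different clients then solve these by passes of type (2).

**Comparison with DGA and SVRG.** Update (2) has the same three terms as DGA: a fresh local gradient, a stale local gradient and a stale average. As in SVRG [10], its stale gradients are evaluated at a point shared by all clients. Unlike in SVRG, there is a separate anchor for each step, and it does not depend on that step's data. For this reason we need no uniform convergence of empirical Hessians.

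**Comparison with accelerated methods.** The proof of Theorem 2.4 adapts acceleration for a gradient plus a monotone operator [6], the variance cancellation of Katyusha [1], and recursive rescaling from gradient sliding [13]. The additional work is to preserve causality throughout, so that private samples can serve as proxies in the shortest runs.

**Comparison with bounded-variance oracles.** The lower bounds of [20] concern stochastic gradients constrained only in mean and variance. They do not contradict Theorem 2.2, which evaluates each smooth convex minibatch loss at several points.

## 3 Lower Bound

Assumptions 1 and 3 imply Assumption 2 with $\delta=\min\{L,1/(100\eta)\}$, so larger values of $\delta$ add no instances.

**Theorem 3.1.** *There is an absolute $c>0$ with the following property. Let $N,T\ge2$, $D\ge1$, $\eta L\le N/100$ and $0\le\delta\le\min\{L,1/(100\eta)\}$. Suppose a randomized algorithm in the model of Section 2.1 runs for $\mathcal T$ ticks, after which client 1 outputs $\hat w$. If $\mathbb E|\hat w-w_T|^2\le R^2/100$ on all instances satisfying Assumptions 1–3, in all dimensions, then*

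$$\mathcal T\ge c\,\Psi/\log(NT).$$

The proof combines established tools: a path whose links are split between clients [5], flat regions and random rotations [21], and links that appear with small probability [4]. Related trade-offs for optimization are studied in [14, 17].

The quantity $\Psi$ is $O(T)$ exactly when $D=O(D^\star)$, where

$$D^\star=\max\Big\{\sqrt T,\ \min\Big\{\frac T{1+\eta L},\ \sqrt{\frac T{\eta\delta}}\Big\}\Big\}.$$

Up to the factors in Theorems 2.4 and 3.1, $D^\star$ is therefore the largest latency that can be hidden while reproducing synchronous SGD. For identically distributed clients it is about $T$ when $\eta L\le1$. It falls to $\max\{\sqrt T,T/N\}$ when $\eta L$ is of order $N$.

## 4 Conclusion

For independent smooth convex minibatch losses and stable stepsizes, we have determined the worst-case time to reproduce synchronous SGD under latency, up to subpolynomial and logarithmic factors. With similar clients and $\eta L\le1/100$, a repeated gradient correction needs only logarithmically many rounds.

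The results do not cover non-convex losses, momentum or adaptive optimizers. The algorithms store whole trajectories, and we have not tested them experimentally. Whether the factor $T^{o(1)}$ in Theorem 2.4 can be made polylogarithmic is not settled here.

## A Supplementary material

### A.1 Chains and the proof of Theorem 2.2

We use a class of recursions that is closed under our reductions. Let $\mathcal F_t$ be generated by all minibatches, including spare ones, with step index below $t$.

A **chain** of length $n$ consists of:

- deterministic times $0\le t_0<\dots<t_n\le T$ and numbers $\beta>0$, $\alpha_j\in(0,1]$;
- square-integrable vectors $u_0,c_j,p_j$, known to all clients and measurable with respect to $\mathcal F_{t_0},\mathcal F_{t_j},\mathcal F_{t_{j+1}}$ respectively.

Its trajectory is defined by $u^*_0=u_0$ and

$$u^*_{j+1}=\alpha_j\big(u^*_j-g_j(u^*_j)\big)+p_j,\qquad g_j(u)=\frac\eta\beta\nabla\bar F_{t_j}(\beta u+c_j).$$

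Recursion (1) is a chain. A **guess** is a square-integrable sequence $y_0,\dots,y_n$ with $y_0=u_0$ and each $y_j$ measurable with respect to $\mathcal F_{t_j}$. Put $\|y\|^2=\sum_j\mathbb E|y_j|^2$, and write $\mathbb E_j$ for expectation given $\mathcal F_{t_j}$.

Later algorithms toss shared coins, independent of the data. When analysing a call, we condition on all earlier coins. Measurability always refers to fixed values of the coins.

Define $\phi_j(u)=(\eta/\beta^2)f(\beta u+c_j)$, and define $\phi^i_j$ in the same way from $f_i$. Client $i$'s proxy for $g_j$, using $b$ minibatches, is

$$g^i_j(u)=\frac\eta{\beta b}\sum_{s=1}^b\nabla F_i(\beta u+c_j,\zeta_{i,t_j,s}).$$

Finally, set $B_j(u)=B_{\phi_j}(u,u^*_j)$.

**Lemma A.1.** *Under Assumption 1, take $b=1$ and $\ell=\eta L$. Alternatively, under Assumptions 1 and 3, take $b=\lceil100\eta L\rceil\le N$ and $\ell=1/50$. For $\mathcal F_{t_j}$-measurable $u,v$,*

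$$\mathbb E_jg_j(u)=\nabla\phi_j(u),\qquad\mathbb E_j|g_j(u)-g_j(v)|^2\le2\ell B_{\phi_j}(u,v).\tag{3}$$

*The same holds for $g^i_j$ and $\phi^i_j$. If $\ell\le1$, then*

$$\mathbb E_j|u-g_j(u)-v+g_j(v)|^2\le|u-v|^2.\tag{4}$$

*Proof.* The minibatches at step $t_j$ are independent of $\mathcal F_{t_j}$, which gives the means. Every convex $L$-smooth $F$ satisfies $|\nabla F(x)-\nabla F(x')|^2\le2LB_F(x,x')$. Taking expectations and rescaling proves (3) in the first case.

In the second case, split the second moment of $\nabla\bar F_t(x)-\nabla\bar F_t(x')$ into squared mean and variance. The squared mean is at most $2HB_f(x,x')$. By independence of the clients, the variance is at most $N^{-2}\sum_i2LB_{f_i}(x,x')=2(L/N)B_f(x,x')$. For the proxy, the same argument gives $2(H+L/b)B_{f_i}(x,x')$. Both $\eta(H+L/N)$ and $\eta(H+L/b)$ are at most $1/50$.

For (4), expand the square and use $\langle\nabla\phi_j(u)-\nabla\phi_j(v),u-v\rangle\ge B_{\phi_j}(u,v)$. ∎

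A **local pass** by client $i$ maps a guess $y$ to the sequence

$$z_0=u_0,\qquad z_{j+1}=\alpha_j\big(z_j-g^i_j(z_j)+g^i_j(y_j)-g_j(y_j)\big)+p_j.$$

By induction on $j$, this is again a guess. Define

$$U(y)=\max_{j\le n}\mathbb E\Big[|y_j-u^*_j|^2+\sum_{s<j}B_s(y_s)\Big].$$

**Lemma A.2.** *In either case of Lemma A.1, suppose Assumption 2 holds, $\ell\le1/6$ and $\eta\delta n\le1/16$. Then $U(z)\le(16\ell+3\eta\delta n)U(y)$.*

*Proof.* Put $\gamma=\eta\delta$, $e_j=z_j-u^*_j$ and $d_j=y_j-u^*_j$. Then $e_{j+1}=\alpha_j(e_j-\Gamma)$, where

$$\Gamma=[g^i_j(z_j)-g^i_j(u^*_j)]-[g^i_j(y_j)-g^i_j(u^*_j)]+[g_j(y_j)-g_j(u^*_j)].$$

Since $\nabla\phi^i_j-\nabla\phi_j$ is $\gamma$-Lipschitz, $\mathbb E_j\Gamma$ differs from $\nabla\phi_j(z_j)-\nabla\phi_j(u^*_j)$ by at most $\gamma|e_j-d_j|$. Hence

$$-2\langle\mathbb E_j\Gamma,e_j\rangle\le-2B_j(z_j)+3\gamma|e_j|^2+\gamma|d_j|^2.$$

Also $B_{\phi^i_j}(u,u^*_j)\le B_j(u)+\frac\gamma2|u-u^*_j|^2$. Applying (3) to the three brackets gives

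$$\mathbb E_j|\Gamma|^2\le6\ell B_j(z_j)+12\ell B_j(y_j)+3\ell\gamma(|e_j|^2+|d_j|^2).$$

Since $6\ell\le1$, we obtain

$$\mathbb E_j|e_{j+1}|^2+B_j(z_j)\le(1+4\gamma)|e_j|^2+2\gamma|d_j|^2+12\ell B_j(y_j).$$

Take expectations and sum over an initial segment, using $e_0=0$. This yields $U(z)\le4\gamma nU(z)+(2\gamma n+12\ell)U(y)$. The claim follows from $4\gamma n\le1/4$. ∎

*Proof of Theorem 2.2.* Apply Lemma A.2 to (1) with $b=1$. The functional $U$ is convex, so averaging the clients' sequences preserves the bound. For the constant initial guess, smoothness gives $U\le(1+\eta LT)R^2$. ∎

### A.2 Proof of Theorem 2.3

Let $\omega=f_1/a$, $\psi=\omega-f$ and $\ell=\eta L/a\le1/(18\kappa)$. The hypothesis gives $0\le B_\psi\le(1-1/\kappa)B_\omega$. Lemma 2.1 still applies.

Fix $t$, abbreviate $w_t,y_t,z^1_t$ to $w,y,z$, and put $e_t=z-w$. Then $e_{t+1}=e_t-\eta\Gamma$, where

$$\Gamma=\tfrac1a[\nabla F_{1,t}(z)-\nabla F_{1,t}(w)]-\tfrac1a[\nabla F_{1,t}(y)-\nabla F_{1,t}(w)]+[\nabla\bar F_t(y)-\nabla\bar F_t(w)].$$

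Its conditional mean is $[\nabla\omega(z)-\nabla\omega(w)]-[\nabla\psi(y)-\nabla\psi(w)]$. The three-point identity gives

$$\begin{aligned}\langle\mathbb E_t\Gamma,e_t\rangle&=B_\omega(z,w)+B_\omega(w,z)-B_\psi(z,w)-B_\psi(w,y)+B_\psi(z,y)\\&\ge B_\omega(w,z)-(1-1/\kappa)B_\omega(w,y).\end{aligned}$$

As in Lemma A.1, $\mathbb E_t|\Gamma|^2\le6(L/a)[B_\omega(w,z)+2B_\omega(w,y)]$. Therefore

$$\mathbb E_t|e_{t+1}|^2+2\eta\Big(1-\frac1{6\kappa}\Big)B_\omega(w,z)\le|e_t|^2+2\eta\Big(1-\frac2{3\kappa}\Big)B_\omega(w,y).$$

Let $W(y)=2\eta\sum_{t<T}\mathbb EB_\omega(w_t,y_t)$. Sum the last inequality and use $1-\frac2{3\kappa}\le(1-\frac1{2\kappa})(1-\frac1{6\kappa})$. Both $W(z^1)$ and $\max_t\mathbb E|e_t|^2$ are then at most $(1-\frac1{2\kappa})W(y)$. Initially $W\le\ell TR^2\le TR^2$. ∎

### A.3 Proof of Theorem 2.4

We use the second case of Lemma A.1. Set $\Lambda=\lceil6\ln T\rceil$ and $\varepsilon_0=e^{-\Lambda}$. To **solve** a chain means to map any guess $u$ to a guess $\hat u$ with $\|\hat u-u^*\|\le\varepsilon_0\|u-u^*\|$.

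**An ideal sweep.** Fix an integer $2\le M\le n/2$, and set

$$\tau=1/M,\qquad\sigma=M/n,\qquad q=\frac\tau{1-\sigma}\le\frac2M.$$

Given guesses $z,y$, draw independent Bernoulli($q$) coins $\xi_j$. Starting from $z^+_0=u_0$, define

$$\begin{aligned}y^+_j&=(1-\tau)y_j+\tau z^+_j,\\G_j&=g_j(y_j)+\frac{\xi_j}q\big(g_j(y^+_j)-g_j(y_j)\big),\\z^+_{j+1}&=\alpha_j\big((1-\sigma)z^+_j+\sigma z_j-G_j\big)+p_j.\end{aligned}\tag{5}$$

With weights $\pi_j=(1+1/n)^{-j}\in[1/e,1]$, let

$$V(z,y)=\frac{M+1}n\sum_{j\le n}\pi_j\mathbb E|z_j-u^*_j|^2+2M\sum_{j<n}\pi_j\mathbb EB_j(y_j).$$

**Lemma A.3.** *Averaging over the data and the coins, $V(z^+,y^+)\le(1-\frac1{2M})V(z,y)$.*

*Proof.* Here $\mathbb E_j$ also conditions on $\xi_0,\dots,\xi_{j-1}$, so it fixes $z^+_j$ and $y^+_j$. Put $e_j=z^+_j-u^*_j$, $d_j=z_j-u^*_j$ and $\Gamma=G_j-g_j(u^*_j)$. Convexity of the squared norm gives

$$|e_{j+1}|^2\le|(1-\sigma)e_j+\sigma d_j-\Gamma|^2\le(1-\sigma)|e_j|^2+\sigma|d_j|^2-2\langle\Gamma,e_j\rangle+\frac{|\Gamma|^2}{1-\sigma}.$$

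We have $\mathbb E_j\Gamma=\nabla B_j(y^+_j)$ and $e_j=(M-1)(y^+_j-y_j)+(y^+_j-u^*_j)$. Consequently,

$$\langle\mathbb E_j\Gamma,e_j\rangle=MB_j(y^+_j)-(M-1)B_j(y_j)+(M-1)B_{\phi_j}(y_j,y^+_j)+B_{\phi_j}(u^*_j,y^+_j).$$

Averaging first over $\xi_j$ and then using (3),

$$\mathbb E_j|\Gamma|^2\le2\ell B_{\phi_j}(u^*_j,y^+_j)+\frac{2\ell}qB_{\phi_j}(y_j,y^+_j).$$

Now $\ell/(1-\sigma)\le1$ and $\ell/(q(1-\sigma))=\ell M\le M-1$. The last two divergences in the inner product therefore absorb the second moment, leaving

$$\mathbb E_j|e_{j+1}|^2+2MB_j(y^+_j)\le(1-\sigma)|e_j|^2+\sigma|d_j|^2+2(M-1)B_j(y_j).$$

Multiply by $\pi_j=(1+1/n)\pi_{j+1}$, take expectations and sum. Since $e_0=0$ and $\sigma+1/n=(M+1)/n$, we get $V(z^+,y^+)\le\frac M{M+1}V(z,y)$. ∎

**Lemma A.4.** *Let $M\ge2$. A chain of length $n\ge2M$ can be solved in $K=40M\Lambda$ successive stages. Each stage uses at most $3n$ gradient evaluations per client, two communication rounds, and simultaneous solutions of at most $M$ chains of length at most*

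$$n'=\max\{48\Lambda n/M^2,\ \Lambda\}.$$

*Proof.* Start from $z=y=u$, the given guess. Each stage approximates one sweep.

*Step 1: rewriting the sweep.* One round computes all $g_j(y_j)$. Then (5) becomes

$$z^+_{j+1}=(1-\sigma)\alpha_j\big(z^+_j-\xi_jg'_j(z^+_j)\big)+p'_j,\tag{6}$$

where

$$g'_j(v)=\tau^{-1}g_j((1-\tau)y_j+\tau v),\qquad p'_j=p_j+\alpha_j\big(\sigma z_j+(\xi_j/q-1)g_j(y_j)\big).$$

The map $g'_j$ has the form required in a chain, with $\beta'=\beta\tau$ and the $\mathcal F_{t_j}$-measurable shift $c'_j=c_j+\beta(1-\tau)y_j$. The vector $p'_j$ is known and $\mathcal F_{t_{j+1}}$-measurable. For fixed coins, (4) shows that each step of (6) multiplies root-mean-square (RMS) distances between $\mathcal F_{t_j}$-measurable points by at most $1-\sigma$.

*Step 2: cutting into windows.* Let $h=\lceil\Lambda n/M\rceil$. Partition $\{1,\dots,n\}$ into blocks $(sh,(s+1)h]$, $s\ge0$, truncating the last. There are at most $M$ blocks. The window of block $s$ begins at $j_0=\max\{0,(s-1)h\}$ and ends with the block.

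A window has at most $2h$ steps, so its expected number of indices with $\xi_j=1$ is at most $8\Lambda n/M^2$. A binomial variable satisfies $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$. Thus the probability that some window has more than $n'$ such indices is at most $M2^{-\Lambda}\le1/(16M)$. On this event, leave $z,y$ unchanged.

Otherwise fix the coins, and put $\Delta=\|z-z^+\|$. In each window, let $v$ follow (6) from $v_{j_0}=z_{j_0}$. By Step 1, the RMS distance from $v_j$ to $z^+_j$ is at most $\Delta$ throughout the window. Within the block it is at most $e^{-\sigma h}\Delta\le\varepsilon_0\Delta$. (It is zero if $j_0=0$.)

*Step 3: solving the windows.* Steps with $\xi_j=0$ are known affine maps. Composing them shows that the values of $v$ at the indices with $\xi_j=1$, followed by its final value, form the trajectory of a chain of length at most $n'$. Its initial point is known. Solve it, using the corresponding entries of $z$ as the rest of the guess. This guess has error at most $2\sqrt n\Delta$, so the result has error at most $2\sqrt n\varepsilon_0\Delta$.

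One further round evaluates $g'_j$ at the returned points. This takes at most $2n$ evaluations, since each step lies in at most two windows. Fill in the remaining entries by (6), which does not increase RMS errors. Let $\hat z$ take each entry from the window of its own block, with $\hat z_0=u_0$. All these operations run forward in the index, so $\hat z$ is a guess, and

$$\|\hat z-z^+\|\le3n\varepsilon_0\|z-z^+\|.\tag{7}$$

End the stage by replacing $(z,y)$ with $(\hat z,(1-\tau)y+\tau\hat z)$.

*Step 4: accumulated error.* Since $|\nabla B_j|^2\le2\eta HB_j$, the function $\sqrt{B_j}$ is $\sqrt{\eta H/2}$-Lipschitz. By Minkowski's inequality, changing $(z,y)$ by $(x,\tau x)$ changes $\sqrt V$ by at most

$$\sqrt{(M+1)/n+\eta H/M}\,\|x\|\le\|x\|.$$

Also $\|z-u^*\|^2\le nV(z,y)$, because $M+1>e$. Combine these facts with (7) and Lemma A.3. The event that the stage is carried out contributes at most

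$$\Big(1-\frac1{4M}+6n^{3/2}\varepsilon_0\Big)^2V\le\Big(1-\frac1{8M}\Big)V$$

to the new potential. Here we used $\varepsilon_0\le n^{-6}$ and $n\ge2M\ge4$. The complementary event contributes at most $V/(16M)$.

Each stage thus multiplies $V$ by at most $1-1/(16M)$. Initially $V\le n\|u-u^*\|^2$. After $K$ stages,

$$\|z-u^*\|^2\le n^2e^{-5\Lambda/2}\|u-u^*\|^2\le\varepsilon_0^2\|u-u^*\|^2.\qquad∎$$

**The recursive algorithm.** Set

$$S=\min\Big\{\sqrt T,\ 1+4\sqrt{\eta\delta T}+\sqrt{bT/D}\Big\},\qquad m=\lceil S^{1/k}\rceil,\qquad M=\lceil7m\sqrt\Lambda\rceil.$$

Then $S\le m^k\le2^kS$. Start with (1) at depth $0$. Treat a chain of length $n$ at depth $s$ by the first applicable rule.

1. If $n\le\Lambda$, or if $s<k$ and $n<2M$, compute its trajectory step by step.
2. If $s<k$, apply Lemma A.4, solving the shorter chains at depth $s+1$.
3. If $s=k$, assign the chain to one client, which performs $O(\Lambda)$ local passes. Before each pass, all clients compute the averages $g_j(y_j)$. After it, the assigned client broadcasts the new guess.

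By Lemma A.4, lengths at depth $s$ are at most $n_s=\max\{T/m^{2s},\Lambda\}$.

If rule 3 is used, then $\Lambda<n\le T/S^2$, so $S$ equals the second term of its minimum. Hence

$$\eta\delta n\le1/16,\qquad bn\le D.\tag{8}$$

By Lemma A.2, each pass then multiplies $U$ by at most $2/3$. Since $\|y-u^*\|^2/n\le U(y)\le2\|y-u^*\|^2$, the $O(\Lambda)$ passes solve the chain. Induction from depth $k$ to depth $0$ proves correctness.

**Running time.** Calls at depth $s$ occur in at most $K^s$ successive groups. Each group contains at most $M^s$ calls, which share their communication rounds. For $s<k$, a group costs $O(K(M^sn_s+D))$ ticks, excluding deeper calls.

At depth $k$, spread the chains evenly over the clients. By (8) and $b\le N$, the local work of one pass is $O(M^kn_k+D)$ per client. Including the averages, broadcasts and chains treated by rule 1, a group costs $O(\Lambda(M^kn_k+D))$.

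We have $K=O(m\Lambda^{3/2})$, $KM=O(m^2\Lambda^2)$ and $m^{2s}n_s\le4^k\Lambda T$. Summing over depths gives a total of at most

$$(C'\Lambda)^{2k+2}(mT+m^kD)$$

for an absolute constant $C'$. Here $m\le2T^{1/(2k)}$ and $m^k\le2^kS$. Moreover $DS=O(\Psi)$, because $b\le1+100\eta L$ and $\sqrt{TD}\le T+D$.

Finally, the constant guess has error at most $\sqrt TR$. Repeating the solver $1+\lceil\log_2(1/\varepsilon)\rceil$ times gives an $\varepsilon$-replay within the stated time. ∎

### A.4 Proof of Theorem 3.1

**The terms $T$ and $D$.** Take $d=1$ and $F_i(w,\zeta)=\zeta w$, with $\zeta$ standard normal. Then $w_T-w_0$ is a sum of $NT$ independent terms with total variance $R^2$. If $\mathcal T\le T/2$ or $\mathcal T<D$, client 1 has information about at most half of them. Its mean squared error is then at least $R^2/2$. Hence $\mathcal T\ge\max\{T/2,D\}$.

**Two further instances.** Let $w_0=0$, and let $v_1,\dots,v_J$ be a uniformly random orthonormal family in $\mathbb R^d$. Define

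$$x_1(w)=\langle w,v_1\rangle-1,\qquad x_j(w)=\langle w,v_j-v_{j-1}\rangle\quad(j\ge2).$$

With $\theta=1/(20J)$ and $\zeta\in\{0,1\}^J$, put

$$F^0(w,\zeta)=\frac\lambda2\sum_{j=1}^J\zeta_j\,(|x_j(w)|-\theta)_+^2.$$

We call the $j$-th summand link $j$, and use two choices of parameters.

- **Split links.** Client $i$ always has $\zeta_j=1$ exactly when $j\equiv i\pmod2$. Set $p=1/3$ and $\lambda=\delta/12$.
- **Rare links.** All bits are independent Bernoulli($p$), with $p=1/(4D)$. Set $\lambda=\frac1{12}\min\{L,D/(25\eta)\}$.

In both cases, each bit has mean at least $p$ after averaging over clients. Take $J=\lfloor\sqrt{\eta\lambda pT/24}\rfloor$ and $s=\lceil\log_4(100NT)\rceil$. We will show that

$$\mathcal T>D\lfloor J/(2s)\rfloor.\tag{9}$$

Together with $\mathcal T\ge D$, this gives $\mathcal T=\Omega(D\sqrt{\eta\lambda pT}/s)$. The two instances yield $\Omega(D\sqrt{\eta\delta T}/s)$ and $\Omega(\min\{\sqrt{\eta LTD},D\sqrt T\}/s)$, which prove the theorem. We may assume $J\ge2s$.

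**Making large queries uninformative.** First replace $\frac12(|x|-\theta)_+^2$ by the convex function that vanishes at zero and has derivative $\operatorname{sign}(x)\min\{(|x|-\theta)_+,23\sqrt J\}$. Call the resulting loss $F^1$. It is nonnegative, equals $F^0$ on $|w|\le11\sqrt J$, and has a Lipschitz constant $G$ independent of $d$ and $\zeta$. Then set

$$F=F^1+\nu\,\rho\Big(\frac{Q-F^1}\nu\Big),\qquad Q(w)=\frac{\lambda p}2|w|^2-\nu,\qquad\rho(x)=\int_0^x\min\{y_+,1\}\,dy.$$

For sufficiently large $\nu$, depending only on $\lambda,p,J$, we have $F=F^0$ on $|w|\le11\sqrt J$. Since $F^1\le\lambda+G|w|$, we also have $F=Q-\nu/2$ on $|w|\ge\bar R:=\sqrt{6\nu/(\lambda p)}$.

The gradient of $F$ is Lipschitz, and almost everywhere

$$\nabla^2F=(1-\rho')\nabla^2F^1+\rho'\lambda pI+\frac{\rho''}\nu(\lambda pw-\nabla F^1)(\lambda pw-\nabla F^1)^\top.$$

The last term vanishes outside radius $\bar R$. Inside, its norm is at most $(\sqrt{6\lambda p\nu}+G)^2/\nu\le7\lambda p$ for large $\nu$. Thus

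$$0\preceq\nabla^2F\preceq\lambda\sum_j\zeta_j\nabla x_j\nabla x_j^\top+8\lambda pI,\qquad\text{where }\sum_j\nabla x_j\nabla x_j^\top\preceq4I.$$

For split links, all losses are convex and $\delta$-smooth, so their differences have $\delta$-Lipschitz gradients. For rare links, minibatch losses are convex and $12\lambda$-smooth, while the expected losses are identical and $12\lambda p$-smooth. Assumptions 1–3 therefore hold in both cases, for $F$ and also for $F^0$. The algorithm is run on $F$.

**Where SGD goes.** The point $w^*=\sum_jv_j$ minimizes every minibatch loss. By (4), $\mathbb E|w_t-w^*|^2\le J$, so $R^2\le4J$.

Let $w^0_t$ be synchronous SGD on $F^0$ with the same bits, and let $f^0$ be its pooled expected loss. By (3) and convexity,

$$\mathbb E_t|w^0_{t+1}-w^*|^2\le|w^0_t-w^*|^2-\eta f^0(w^0_t).\tag{10}$$

These iterates lie in the span of the $v_j$. There $\langle w-w^*,v_j\rangle=\sum_{i\le j}x_i(w)$, so $|w-w^*|^2\le J^2\sum_jx_j(w)^2$. Using $(|x|-\theta)_+^2\ge x^2/2-\theta^2$, we find

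$$f^0(w)\ge\frac{\lambda p}{4J^2}\Big(|w-w^*|^2-\frac J{200}\Big).$$

Hence $\mathbb E|w^0_T-w^*|^2\le(e^{-6}+1/200)J$. Markov's inequality gives $|w^0_T-w^*|\le\sqrt J/4$ with probability at least $0.88$.

By (10) and the maximal inequality for nonnegative supermartingales, all $w^0_t$ remain within $10\sqrt J$ of $w^*$ with probability at least $0.99$. On that event $w_t=w^0_t$ for all $t$. Therefore

$$\Pr\big(|w_T-w^*|\le\sqrt J/4\big)\ge0.87.\tag{11}$$

**What an algorithm can learn.** Suppose (9) fails. Divide the run into at most $J/(2s)$ epochs of $D$ ticks. No answer obtained in an epoch reaches another client during that epoch.

Define a censored run as follows. Each client has a counter $r_i$, initially zero. At the end of each epoch, all counters are raised to their maximum. When client $i$ queries a minibatch $\zeta$, its counter increases by one if $r_i<J$ and $\zeta_{r_i+1}=1$. The query is then answered from $F$ with all bits beyond the updated counter set to zero.

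For split links, the maximum counter increases by at most one per epoch. For rare links, the tested bit is either already known to be zero or has never been inspected. Each query therefore increases the counter with conditional probability at most $p$. A given client makes $s$ increases in an epoch with probability at most $(Dp)^s=4^{-s}$. A union bound over clients and epochs shows that all final counters are at most $J/2$ with probability at least $0.99$.

Fix $j$. A query made while the client's counter is below $j$ is unchanged if all counters are capped at $j-1$. The capped run depends on the orthonormal family only through $v_1,\dots,v_{j-1}$. Given these vectors, $v_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, each query $w$ satisfies

$$\Pr\big(r_i<j,\ |w|\le\bar R,\ |\langle w,v_j\rangle|>\theta/2\big)\le\frac{4\bar R^2}{\theta^2(d-J)},$$

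where $r_i$ is the counter just before the query. The same bound applies to the output projected onto the ball of radius $\sqrt J$. For large $d$, with probability at least $0.99$, none of these events occurs for any query or any $j$.

In that case the censored and true runs coincide, by induction over the queries. Outside radius $\bar R$, both oracles answer from $Q-\nu/2$. Inside, links $j\ge r_i+2$ have zero value and gradient, and link $r_i+1$ is either absent or included in the censored answer.

Thus, with probability at least $0.98$, the projected output has inner product at most $1/40$ with at least $J/2$ of the $v_j$. Projection does not increase the distance to $w^*$, so $|\hat w-w^*|\ge0.68\sqrt J$. Together with (11),

$$\mathbb E|\hat w-w_T|^2\ge0.85\cdot0.43^2J>0.15J.$$

This expectation includes the random orthonormal family, so the bound holds for some fixed family. For that instance $R^2/100\le0.04J$, which contradicts the assumed accuracy. This proves (9) and the theorem. ∎
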